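# From √C to log C: the optimal cost of width for a two-layer Bayesian CNN at fixed temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naveh and Ringel argued that a Bayesian two-layer linear CNN with $C$ channels, $N$ windows and filter size $S$ learns a single-filter teacher from about $\sqrt{CNS}$ samples. We determine how far this can be improved by changing the activation. We take Gaussian inputs, fixed temperature, $N\asymp S$, $C\to\infty$ and $\log C=o(S)$. For every activation with bounded fourth Gaussian moment, order $S\log C$ samples are necessary, unless the mean squared test error of the individual posterior networks diverges. A piecewise linear activation, tuned to the size of the network, attains this order on the linear teacher. For homogeneous activations of degree $p>1$ and a range of polynomial widths, we also find the exact limiting learning curve for a matched teacher. Learning starts discontinuously at an explicit multiple of $(CNS^p)^{1/(p+1)}$ samples, where the relative error drops from $1$ to $1/p$.

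## I. Introduction

A Bayesian convolutional network (CNN) with infinitely many channels is a Gaussian Process (GP). Without pooling, this GP gains nothing from weight sharing [2]. A finite CNN can do better, because its filters adapt to the target. Extra channels therefore have a cost in data, and it is natural to ask how small that cost can be made.

Naveh and Ringel [1] gave a quantitative answer for one model. They derived a self-consistent equation for the posterior mean from the cumulants of the prior, and summed the cumulant series for a two-layer linear CNN. From the position of a pole in the sum, they inferred that about $\sqrt{CNS}$ samples are needed, compared with $NS$ for the GP. They proposed non-linear CNNs, and quadratic ones in particular, as a next step.

We keep their architecture, prior and data, and let the activation vary. Throughout, the temperature is fixed, $N\asymp S$, $C\to\infty$ and $\log C=o(S)$. Our contributions are as follows.

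1. **A lower bound for all activations (§III).** Suppose the activation has bounded fourth Gaussian moment and the posterior networks have bounded mean squared test error. With $o(S\log C)$ samples, the posterior mean is then asymptotically uncorrelated with the teacher. No smoothness or growth condition is imposed, and the activation may depend on the size of the problem.

2. **A matching example (§IV A).** A size-dependent activation with three linear pieces learns the linear teacher of [1] to any fixed accuracy from $O(S\log C)$ samples. When $C\asymp S$, this replaces $S^{3/2}$ by $S\log S$. It remains below the GP scale $NS$ at every subexponential width.

3. **An exact solution for power activations (§IV B–C).** For degree $p>1$ and $C=S^{\gamma+o(1)}$ with $0<\gamma<p+1$, the posterior mean is governed by a non-convex regression problem over narrow CNNs. We solve it for a matched teacher. A quadratic CNN, with the activation normalized to unit variance, has a first-order transition at $(1+\sigma^2)(4CNS^2)^{1/3}$ samples, where $\sigma^2$ is the temperature.

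### A. Additional related work

The theory of [1] was extended to non-linear and deep networks in [3, 4]. The closest work on sample complexity is by Rubin, Davidovich and Ringel [5]. They bound the sample size from below through the prior probability of alignment with the target, and estimate that probability for particular architectures. For CNNs they recover the scale $(NS)^{3/4}$ of [4], which equals $\sqrt{CNS}$ in order when $C\asymp N\asymp S$. The first step of our lower bound is their comparison of the posterior with the prior. Their Chernoff estimate needs exponential moments, which general activations do not provide, so we replace it with an entropy argument.

Specialized neurons and first-order transitions were obtained by physics methods in [6, 7]. Baglioni et al. [8] recently described fully connected networks in the proportional regime as a few condensed units on top of a noise-like bulk, using a Gaussian ansatz and replicas. Section IV B proves a decomposition of this kind for a different model and scaling. The large deviation theorems of [9, 10] are rigorous but keep the data set fixed.

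Several ingredients are borrowed. Planting a narrow teacher in a wide random student appears in [11], and our changes of measure are in the PAC-Bayes tradition [12]. The unlearnable part of a kernel is known to act as a ridge [13]. Lipschitz concentration was applied to random feature matrices in [14]. Weight decay is known to induce $\ell^q$ penalties in homogeneous models [15].

## II. Preliminaries

An input $x=(x_1,\dots,x_N)$ consists of independent windows $x_i\sim\mathcal N(0,I_S)$. The student and teacher are

$$
f(x)=\frac1{\sqrt{CN}}\sum_{i=1}^N\sum_{c=1}^C a_{ic}\,\phi(w_c\cdot x_i),\qquad g(x)=\sum_{i=1}^N a_i^*\,h(w^*\cdot x_i).
$$

Here $a^*$ and $w^*$ are unit vectors. With $\xi\sim\mathcal N(0,1)$, the fixed function $h$ satisfies $\mathbb Eh(\xi)=0$, $\mathbb Eh(\xi)^2=1$ and $\mathbb Eh(\xi)^4<\infty$. Under the prior, $a_{ic}\sim\mathcal N(0,1)$ and $w_c\sim\mathcal N(0,I_S/S)$ are independent. The toy model of [1] has $\phi(z)=h(z)=z$.

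The data are $n$ independent inputs $x^\mu$ with labels $y_\mu=g(x^\mu)$. The posterior weights the prior by $\exp(-\sum_\mu(f(x^\mu)-y_\mu)^2/2\sigma^2)$. This is the equilibrium ensemble studied in [1].

We write $\langle\cdot\rangle$ for posterior averages and $|\cdot|$ for Euclidean norms. The $L^2$ inner product and norm over a test input are $(\cdot,\cdot)$ and $\|\cdot\|$. Following [1], we set

$$
\alpha=1-(\langle f\rangle,g),
$$

so that $\|\langle f\rangle-g\|\ge|\alpha|$. We also put $s=1+\sigma^2$.

**Integrating out the readout.** Let $W$ have columns $w_c$, and let $P$ be its prior. Write $f(x)=a\cdot\Phi(x)$ and $\kappa_W=\mathbb E_x|\Phi(x)|^2$. We use the same letter for a feature map and for the matrix whose rows are its values on the data. With $K=\Phi\Phi^{\mathsf T}$, the posterior of $W$ is $\pi(dW)=Z^{-1}e^{-\mathcal E(W)}P(dW)$, where

$$
\mathcal E=\tfrac12\log\det(\sigma^2I+K)+\mathcal Q,\qquad \mathcal Q=\min_a\Big\{\frac{|a|^2}{2}+\frac{|y-\Phi a|^2}{2\sigma^2}\Big\}.\tag{1}
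$$

Let $\bar a$ be the minimizer and $f_W=\bar a\cdot\Phi$. Given $W$, the readout is Gaussian with mean $\bar a$ and covariance at most $I$. Hence

$$
\langle f\rangle=\mathbb E_\pi f_W,\qquad |\bar a|^2\le \frac{|y|^2}{\sigma^2},\qquad \mathbb E_\pi\|f_W\|^2\le\langle\|f\|^2\rangle\le\mathbb E_\pi\big(\|f_W\|^2+\kappa_W\big).\tag{2}
$$

**Standing assumptions.** We fix $\sigma>0$ and take

$$
S\to\infty,\qquad N\asymp S,\qquad C\to\infty,\qquad \log C=o(S).\tag{3}
$$

"With high probability" (whp) means with probability tending to one, over the data unless stated otherwise. The letter $A$ and the sign $\lesssim$ denote constants independent of $n,N,S,C$, which may change between occurrences.

## III. A lower bound for all activations

**Theorem 1.** *Assume (3). Let $\phi$ be measurable, possibly depending on $n,N,S,C$, with $\mathbb E\phi(\xi)^4\le M$ for a fixed $M$. For every $\delta>0$ there is a constant $A$ such that, for large $S$ and with probability at least $1-\delta$,*

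$$
\boxed{\;|1-\alpha|\le A\Big(\frac{n+S}{S\log C}\Big)^{1/4}\Big(1+\langle\|f\|^2\rangle^{1/2}\Big)\;}
$$

*whenever $\langle\|f\|^2\rangle$ is finite. The constant depends only on $\delta,\sigma,M,h$ and the bounds on $N/S$.*

The factor $\langle\|f\|^2\rangle$ is bounded exactly when the average test error $\langle\|f-g\|^2\rangle$ is bounded. In that case $n=o(S\log C)$ forces $\alpha\to1$. The teacher has only $N+S$ parameters, so the logarithm is a cost of the student's width.

The proof is in Appendix B, and the mechanism is as follows. The data can overcome a prior probability of $e^{-O(n)}$, and this pays for only $O(n/S)$ filters of unusual length. For so few channels to affect the output, their activations must be as large as a power of $C$. The moment condition confines such values to a set of polynomially small Gaussian measure. A filter that reaches this set on a constant fraction of inputs has prior probability $e^{-\Omega(S\log C)}$.

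Appendix B also proves a benchmark, in line with [1, 5]. For any *fixed Lipschitz* activation,

$$
n=o\big(\min\{\sqrt{CNS},\,NS\}\big)\quad\Longrightarrow\quad\alpha\to1\ \text{ in probability}.\tag{4}
$$

Replacing the linear activation by ReLU or erf therefore cannot improve the order found in [1].

## IV. Two models that beat the square-root law

### A. A piecewise linear CNN that attains the bound

Fix $\varepsilon\in(0,1/4)$ and set

$$
R=12\sqrt{\log C},\qquad U=\frac{SR^2}{\varepsilon},\qquad L=\frac{\sqrt{CNS}}{U},\qquad \phi(z)=z+L\,\mathrm{sgn}(z)\,(|z|-R)_+ .\tag{5}
$$

**Theorem 2.** *Assume (3), let $h(z)=z$, and use the activation (5). Then $\mathbb E\phi(\xi)^4\to3$. For $n=\lceil144\,\varepsilon^{-2}S\log C\rceil$, whp*

$$
\|\langle f\rangle-g\|\le A\varepsilon^{1/8},\qquad \langle\|f\|^2\rangle\le A,
$$

*where $A$ depends only on $\sigma$ and the bounds on $N/S$.*

Together, the two theorems show that the optimal sample complexity for the linear teacher, under the conditions of Theorem 1, is $\Theta(S\log C)$.

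A typical filter almost never reaches the steep part of $\phi$, so it behaves as in the linear CNN. A filter of length $R/\sqrt\varepsilon$ is in the steep part on most inputs, and can represent the teacher alone. Creating that filter costs $U/2$ in prior log-probability. Appendix C shows that the posterior uses this opportunity without overfitting.

The constant $12$ can be increased without changing the argument. Doing so makes any prescribed number of moments of $\phi(\xi)-\xi$ tend to zero. Thus no fixed number of limiting moments of the activation determines the order of the sample complexity.

### B. Power activations and their variational problem

Now let $\phi$ be a fixed function, positively homogeneous of degree $p>1$:

$$
\phi(z)=c_+\max(z,0)^p+c_-\max(-z,0)^p,\qquad \operatorname{Var}\phi(\xi)=1.\tag{6}
$$

This covers normalized monomials and the squared ReLU. Put $\phi^\circ=\phi-\mathbb E\phi(\xi)$.

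These models lie outside the convergent cumulant expansion. Under the prior, $f(x)$ given $W$ is Gaussian with variance at least $\phi(w_1\cdot x_1)^2/CN$. Hence $\mathbb Ee^{tf(x)}=\infty$ for real $t\ne0$ and $x_1\ne0$, and the cumulant series has radius of convergence zero.

A variational problem takes its place. A *narrow CNN* is a finite list $\nu=(\beta_j,\theta_j)_j$ of readouts $\beta_j\in\mathbb R^N$ and unit filters $\theta_j\in\mathbb R^S$. Its output is $f_\nu(x)=\sum_{j,i}\beta_{ji}\,\phi^\circ(\theta_j\cdot x_i)$. Define

$$
B=(CNS^p)^{1/(p+1)},\qquad q=\frac2{p+1},\qquad c_p=\frac{p+1}2\,p^{-p/(p+1)},
$$

$$
\boxed{\;\mathcal F(\nu)=c_p\sum_j|\beta_j|^{q}+\frac{\tau}{2s}\,\|g-f_\nu\|^2.\;}\tag{7}
$$

**Theorem 3.** *Assume (3) and (6), with $C=S^{\gamma+o(1)}$ for some $0<\gamma<p+1$. Let $n/B\to\tau\in(0,\infty)$, and let $g$ be any teacher of §II. Then whp $\langle\|f\|^2\rangle=O(1)$. For every $\varepsilon>0$, whp $\langle f\rangle$ is within $L^2$ distance $\varepsilon$ of the convex hull of*

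$$
\{f_\nu:\ \mathcal F(\nu)\le\inf\mathcal F+\varepsilon\}.
$$

The proof is in Appendix D. The narrow CNN consists of the student's unusually long filters. The other channels fit part of the training residual but contribute only a constant to test predictions. They raise the effective noise from $\sigma^2$ to $s=1+\sigma^2$.

### C. A first-order feature learning transition

**Corollary 4.** *Under the assumptions of Theorem 3:*

*(i) Let $h=\phi^\circ$ and*

$$
\tau_c=(1+\sigma^2)\Big(\frac{p^p}{(p-1)^{p-1}}\Big)^{1/(p+1)}.
$$

*For $\tau\ne\tau_c$, we have $\|\langle f\rangle-(1-\alpha_\tau)g\|\to0$ in probability. If $\tau<\tau_c$, then $\alpha_\tau=1$. If $\tau>\tau_c$, then $\alpha_\tau$ is the unique root in $(0,1/p)$ of*

$$
\boxed{\;\alpha^{p+1}(1-\alpha)^{p-1}=p^{-p}\Big(\frac{1+\sigma^2}{\tau}\Big)^{p+1}.\;}\tag{8}
$$

*In particular, $\alpha_\tau\to1/p$ as $\tau\downarrow\tau_c$.*

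*(ii) Let $h(z)=z$ and $c_+\ne c_-$. For every $\varepsilon>0$ and every sufficiently large fixed $\tau$, whp $\|\langle f\rangle-g\|\le\varepsilon$.*

The size of the jump in (i) does not depend on the temperature, and the threshold stays positive as $\sigma\downarrow0$. For a quadratic CNN, the curve above the threshold is

$$
\alpha^3(1-\alpha)=\frac{(1+\sigma^2)^3\,CNS^2}{4n^3}.
$$

By (ii) and (4), a cubic student learns the *linear* teacher from fewer samples than the linear student does. For $0<\gamma<2$, the former needs $O(C^{1/4}S)$ samples and the latter needs $\Omega(C^{1/2}S)$.

## V. Discussion

In the regimes above, the cost of width is controlled by values of the activation that a typical prior network hardly ever uses. A fixed Lipschitz activation pays at least a factor $\sqrt C$, until the GP scale is reached. Degree $p$ reduces the factor to $C^{1/(p+1)}$. Under the conditions of Theorem 1, the smallest possible factor is $\log C$.

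The optimal activation (5) depends on the network size and the desired accuracy. We do not know whether one fixed activation attains $S\log C$ at all widths. Our results also concern equilibrium at fixed temperature. They do not cover temperatures that vanish with the width, and they do not bound the time noisy gradient descent needs to equilibrate.

## Appendix A: General estimates

### 1. Standard facts

We use the following [16, 17].

**(F1)** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\ell^2$ and $\Pr(F>\mathbb EF+t)\le e^{-t^2/2\ell^2}$. A standard Gaussian $S\times C$ matrix has expected operator norm at most $\sqrt S+\sqrt C$.

**(F2)** For probability measures $P_0,P_1$ and an event $E$,
$$P_1(E)\log(1/P_0(E))\le \mathrm{KL}(P_1\|P_0)+\log2.$$

**(F3)** Fix $W$ and consider the loss $\min(|a\cdot\Phi(x)-g(x)|,1)$. With probability at least $1-e^{-u}$, for all $|a|\le r$, its expectation exceeds its sample mean by at most $2r\sqrt{\kappa_W/n}+\sqrt{u/2n}$.

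### 2. Tails of the prior

Call $w$ *irregular* if $\big||w|^2-1\big|>1/2$, and *regular* otherwise. Put

$$
I(w)=|w|^2-1-\log|w|^2,\qquad H(W)=\frac S2\sum_c(|w_c|-2)_+^2.
$$

An irregular filter has $I(w)\ge i_0:=\frac12-\log\frac32>0$. Let $G_u$ be the set of $W$ satisfying

$$
H(W)\le u,\qquad\sum_{c\ \mathrm{irregular}}I(w_c)\le\frac{4u}S,\qquad \max\Big\{\|W\|_{\rm op}^2,\ \sum_c(|w_c|-1)^2\Big\}\le\frac{9(C+u)}S.
$$

On $G_u$ we have $\sum_{|w_c|>3}|w_c|^2\le18u/S$.

**Lemma 5.** *For large $S$, $\mathbb E_Pe^{H}\le2$, and $P(G_u^c)\le6e^{-u}$ for all $u\ge S$.*

*Proof.* By (F1), $\Pr(|w|>2+t)\le e^{-S(1+t)^2/2}$. Integrating gives $\mathbb Ee^{S(|w|-2)_+^2/2}\le1+e^{-S/2}$.

The chi-square Chernoff bound gives $\Pr(I(w)\ge t)\le2e^{-St/2}$. Hence $\mathbb E\exp(\frac S4I(w)1_{w\ \rm irregular})\le1+4e^{-Si_0/4}$.

Since $\log C=o(S)$, the $C$-th powers of both bounds are eventually at most $2$. Markov's inequality handles the first two conditions defining $G_u$.

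The square roots of the two remaining quantities are $1$-Lipschitz in $W$, with means at most $1+\sqrt{C/S}$ and $\sqrt{2C/S}$. Apply (F1) with deviation $\sqrt{2u/S}$. ∎

### 3. Changes of measure

In the rest of this appendix $n\ge S$. Then $|y|^2\le2n$ whp.

**Lemma 6.** *Let $P_v$ be the prior with each $w_c$ shifted by a deterministic vector $v_c$, where $D=\frac S2\sum_c|v_c|^2=O(n)$. Suppose that $\mathcal E\le\mathcal E_0$, a deterministic number, with probability tending to one when $W\sim P_v$ is independent of the data. Then whp $-\log Z\le\mathcal E_0+D+o(n)$.*

*Proof.* Under $P_v$, the variable $\log(dP_v/dP)$ has law $\mathcal N(D,2D)$. So whp the set of $W$ with $\mathcal E\le\mathcal E_0$ and $\log(dP_v/dP)\le D+n^{2/3}$ has $P_v$-mass at least $1/2$. Restrict the integral defining $Z$ to this set. ∎

Fubini's theorem and Markov's inequality give the following transfer principle.

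**(T)** Suppose an event has probability at most $e^{-2u}$ over the data, for each $W$ in a deterministic set $G$. Then, with probability at least $1-e^{-u}$, the $W\in G$ for which it occurs have prior mass at most $e^{-u}$.

Suppose now that $-\log Z\le An$ whp. Since $\mathcal E\ge n\log\sigma$, we have $\pi\le e^{O(n)}P$ whp. This has three consequences.

- For a large constant $A_0$, the set $G=G_{A_0n}$ satisfies $\pi(G^c)\le e^{-n}$.
- Call an event *negligible* if its probability over the data is $e^{-\omega(n)}$, uniformly in $W\in G$. By (T), whp the $W\in G$ for which it occurs have posterior mass at most $e^{-n}$.
- Suppose $\kappa_W\lesssim\|W\|_F^j$ for some fixed $j$, as holds for (5) and (6). Then a set of posterior mass $e^{-\Omega(n)}$ contributes $o(1)$ to $\langle f\rangle$ and to $\langle\|f\|^2\rangle$. Indeed, $\|f_W\|^2+\kappa_W\lesssim n\kappa_W$, while (F1) gives $\mathbb E_\pi\|W\|_F^{2j}\lesssim(C+n)^j$. Now use Cauchy–Schwarz and $\log C=o(n)$.

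We will use one negligible event twice. If each data point is bad independently with probability $b=o(1)$, then for fixed $\delta>0$ the probability of more than $\delta n$ bad points is at most $2^nb^{\delta n}=e^{-\omega(n)}$.

### 4. Weak features act as white noise

**Lemma 7.** *Let $\Psi$ be a centered, $\ell$-Lipschitz feature map with $n\ell^2\to0$ and $\mathbb E|\Psi(x)|^2\to1$. For every $\delta>0$,*

$$
\Pr\big(\|\Psi\Psi^{\mathsf T}-I\|_{\rm op}>\delta\big)=e^{-\omega(n)}.
$$

*This is uniform over families for which the two limits are uniform.*

*Proof.* Fix a unit vector $t\in\mathbb R^n$. The function $|\sum_\mu t_\mu\Psi(x^\mu)|$ of the data is $\ell$-Lipschitz, and its second moment is $\mathbb E|\Psi|^2$. By (F1), its mean tends to $1$ and

$$\Pr\big(|t^{\mathsf T}(\Psi\Psi^{\mathsf T}-I)t|>\delta/2\big)\le2e^{-c_\delta/\ell^2}$$

for some $c_\delta>0$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^n$ points. ∎

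## Appendix B: Proof of Theorem 1

**Step 1: the posterior is close to the prior.** Let $P'$ be the prior conditioned on all filters being regular. For large $S$ this event has prior probability at least $1/2$.

For $r^2\in[1/2,3/2]$, the density of $\mathcal N(0,r^2)$ relative to $\mathcal N(0,1)$ has bounded second moment. Cauchy–Schwarz therefore gives

$$
\mathbb E\phi(r\xi)^2\lesssim\sqrt M.\tag{B1}
$$

It follows that $\mathbb E_{P'}(\operatorname{tr}K+|y|^2)$ has expectation $O(n)$ over the data. Choose $u=A_1(n+S)$, with $A_1\ge1$ large enough that this quantity is at most $\sigma^2u$ with probability $1-\delta$. We work on that event.

By (1),
$$0\le\mathcal E-n\log\sigma\le\frac{\operatorname{tr}K+|y|^2}{2\sigma^2}.$$
Jensen's inequality under $P'$ gives $\sigma^nZ\ge\frac12e^{-u/2}$. Hence

$$
\pi\le2e^{u/2}P,\qquad \pi(G_u^c)\le12e^{-u/2},\qquad|\bar a|^2\le u.\tag{B2}
$$

Put $\eta=u/(S\log C)$. We may assume that $\eta$ is below a small constant, since otherwise the theorem follows from $|1-\alpha|\le\langle\|f\|^2\rangle^{1/2}$.

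**Step 2: large activations are rare.** Fix $W\in G_u$ with $\|f_W\|<\infty$. It has $O(u/S)$ irregular filters. Let $z\sim\mathcal N(0,I_S)$ and

$$
\Omega=\{z:\ |\phi(w_c\cdot z)|>C^{1/4}\text{ for some irregular }c\}.
$$

We have $\Pr(|\phi(\xi)|>C^{1/4})\le M/C$. The law of $w_c\cdot z$ has divergence $I(w_c)/2$ from that of $\xi$. By (F2),

$$
\Pr(z\in\Omega)\le\sum_{c\ \rm irregular}\frac{I(w_c)/2+\log2}{\log(C/M)}\lesssim\eta.
$$

Let $m=\mathbb E[h(w^*\cdot z)\mid z\notin\Omega]$, and define

$$
\tilde h(z)=(h(w^*\cdot z)-m)\,1_{z\notin\Omega},\qquad\tilde g(x)=\sum_ia_i^*\,\tilde h(x_i).
$$

The function $\tilde h$ is centered and has norm at most $1$. Since $h$ has a finite fourth moment, Hölder's inequality gives $\|g-\tilde g\|\lesssim\eta^{1/4}$.

**Step 3: the student is nearly orthogonal to $\tilde g$.** The function $f_W$ is a square-integrable sum of independent terms, one per window, so each term is square-integrable. With $v_c=\mathbb E[\phi(w_c\cdot z)\tilde h(z)]$,

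$$
(f_W,\tilde g)^2=\frac1{CN}\Big(\sum_{i,c}\bar a_{ic}\,a_i^*\,v_c\Big)^2\le\frac u{CN}\sum_cv_c^2.
$$

Because $\tilde h$ vanishes on $\Omega$, each irregular filter has $v_c^2\le\sqrt C$. Together they contribute $O(\sqrt C\log C)$ to the sum.

The regular filters contribute at most $\|\Gamma\|_{\rm op}$, where $\Gamma$ is the covariance matrix of their activations. Let $\Theta$ be the Gram matrix of their directions, and let $b_{cj}$ be the normalized Hermite coefficients of $\phi(|w_c|\xi)$. Then

$$
\Gamma_{cc'}=\sum_{j\ge1}b_{cj}\,b_{c'j}\,\Theta_{cc'}^{\,j}.
$$

Since $\Theta$ is positive semidefinite with unit diagonal, Schur's product theorem shows that each entrywise power of $\Theta$ has norm at most $\|\Theta\|_{\rm op}$. By (B1), $\sum_jb_{cj}^2\lesssim1$. Therefore

$$\|\Gamma\|_{\rm op}\lesssim\|\Theta\|_{\rm op}\le2\|W\|_{\rm op}^2\lesssim \frac CS+\log C.$$

Combining the two contributions,

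$$
(f_W,\tilde g)^2\lesssim\eta\Big(\frac{\log C}S+\frac{\log^2C}{\sqrt C}\Big)\lesssim\eta.
$$

Thus $|(f_W,g)|\lesssim\eta^{1/4}(1+\|f_W\|)$ on $G_u$. Average over $\pi$ and use (2). By (B2), the complement of $G_u$ contributes $O(e^{-u/4})\langle\|f\|^2\rangle^{1/2}$, and $e^{-u}\le\eta$ for large $S$. ∎

**Proof of (4).** For a fixed Lipschitz $\phi$, (F1) gives

$$(f_W,g)^2\le\operatorname{Var}f_W\lesssim\frac{|\bar a|^2\,\|W\|_{\rm op}^2}{CN}.$$

By (B2) and the tail bound of Lemma 5, $\mathbb E_\pi\|W\|_{\rm op}^2\lesssim(C+u)/S$. Hence $|1-\alpha|^2\lesssim u/NS+u^2/CNS\to0$. ∎

## Appendix C: Proof of Theorem 2

Constants in this appendix do not depend on $\varepsilon$. Note that $U\sim\varepsilon n$, $N/U\to0$, $L^2\lesssim C$, and $n=o(\min\{NS,\sqrt{CNS}\})$.

Write $\phi(z)=z+L\psi(z)$, and call the two terms the *linear* and *steep* parts. For $r\le3$ and $j\in\{2,4\}$, Cauchy–Schwarz gives

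$$
\mathbb E|\psi(r\xi)|^j\lesssim\Pr(|\xi|>R/3)^{1/2}\lesssim C^{-4}.\tag{C1}
$$

In particular, $\mathbb E\phi(\xi)^4\to3$.

**Step 1: planting one filter.** Shift $w_1$ by $v=(R/\sqrt\varepsilon)\,w^*$, so that $D=U/2$. In (1), try the readout

$$a_{i1}=\frac{\sqrt{CN}\,a_i^*}{(1+L)|v|},$$

with all other entries zero. Its squared norm is at most $U$.

Since $|\phi(z)/(1+L)-z|\le R$, the error of this network is $\sum_ia_i^*e(x_i)$, where $e$ is odd and

$$
|e(z)|\le\frac{R+|(w_1-v)\cdot z|}{|v|}.
$$

With probability tending to one, $|w_1-v|\le2$. The error then has second moment $O(\varepsilon)$ and fourth moment $O(1)$. By Chebyshev's inequality, $\mathcal Q\lesssim U$ with probability tending to one.

Next, $\operatorname{tr}K/n\to1$ in probability. Lemma 7 gives this for the linear parts of channels $2,\dots,C$. By (C1) and $\Pr(|w|>3)\le e^{-2S}$, the rest of the feature vector has expected squared norm

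$$
O\Big(C^{-3}+Ce^{-S}+\frac{(1+L)^2|v|^2}C\Big)=o(1),
$$

where we used $L^2|v|^2/C=N/U$. Since $\log\det(\sigma^2I+K)\le n\log(\sigma^2+\operatorname{tr}K/n)$, Lemma 6 gives, whp,

$$
-\log Z\le\frac n2\log s+AU.\tag{C2}
$$

**Step 2: the determinant cannot be much smaller.** Fix $W\in G$, and call a filter *short* if $|w_c|\le3$. Let $\Psi$ and $\Delta$ be the linear and steep parts of the features of the short filters.

The map $\Psi$ has $\ell^2\lesssim(C+n)/CNS$ and $\mathbb E|\Psi|^2=C^{-1}\sum_{\rm short}|w_c|^2\to1$, so Lemma 7 applies. By (C1), $\mathbb E|\Delta|^2\lesssim C^{-3}$. Outside a negligible event, therefore:

- all $n$ singular values of $\Psi$ are at least $1-\varepsilon$;
- at most $\varepsilon n$ rows of $\Delta$ have squared norm above $1/C$.

The other rows of $\Delta$ form a matrix with at most $n/(C\varepsilon^2)=o(n)$ singular values above $\varepsilon$. By Weyl's inequalities, all but $2\varepsilon n$ singular values of $\Psi+\Delta$ are at least $1-2\varepsilon$. As $K\succeq(\Psi+\Delta)(\Psi+\Delta)^{\mathsf T}$,

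$$
\tfrac12\log\det(\sigma^2I+K)\ge\frac n2\log s-AU.
$$

Combining this with (C2), whp and outside a set of posterior mass $O(e^{-n})$,

$$
\frac{d\pi}{dP}\le e^{AU-\mathcal Q}.\tag{C3}
$$

**Step 3: generalization.** By (C3) and Lemma 5, after discarding posterior mass $O(e^{-U})$ we have $\mathcal Q\le A_2U$ and $W\in G_{A_2U}$, for a constant $A_2$. On $G_{A_2U}$,

$$
\kappa_W\lesssim1+\frac{L^2}C\sum_{|w_c|>3}|w_c|^2\lesssim1+\frac NU\lesssim1.
$$

Apply (F3) with $r^2=2A_2U$ and with $u$ a large multiple of $U$. By (T) and (C3), its conclusion holds whp outside a further posterior mass $O(e^{-U})$. The sample loss of $f_W$ is at most $\sqrt{2\sigma^2\mathcal Q/n}$. Hence

$$
\mathbb E_x\min(|f_W-g|,1)\lesssim\sqrt\varepsilon.\tag{C4}
$$

**Step 4: removing the truncation.** Write $f_W-g=F+\bar a_{\rm short}\cdot\Delta$. The windows are independent and $\psi$ is odd, so

$$\|\bar a_{\rm short}\cdot\Delta\|^2\le\frac{|\bar a|^2\,\mathbb E|\Delta|^2}N\lesssim \frac{U}{NC^{3}}\to0.$$

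The function $F$ is odd, and its squared Lipschitz constant is at most a constant times

$$
1+\frac{|\bar a|^2}{CN}\Big(\|W\|_{\rm op}^2+L^2\sum_{|w_c|>3}|w_c|^2\Big)\lesssim1+\frac{U(C+U)}{CNS}+\frac{L^2U^2}{CNS}\lesssim1.
$$

So $\mathbb EF^4\lesssim1$ by (F1). Since $F^2\le\min(|F|,1)^{1/2}\max(1,F^2)$, Cauchy–Schwarz and (C4) give $\|F\|^2\lesssim\varepsilon^{1/4}$.

Average over $\pi$ and use (2). By Appendix A.3, the discarded sets contribute $o(1)$. ∎

## Appendix D: Power activations

Let $k=B/S$ and $V=\inf\mathcal F\le\tau/2s$. Then $k^p=CN/B=o(C)$, and both $k$ and $NS/n$ grow as positive powers of $S$. The penalty in (7) comes from the identity

$$
\min_{r>0}\Big\{\frac{Sr^2}2+\frac{CN|\beta|^2}{2r^{2p}}\Big\}=B\,c_p|\beta|^q\qquad(\beta\ne0).\tag{D1}
$$

The minimum is attained at $r^2=k\,(p|\beta|^2)^{1/(p+1)}$.

### 1. The short filters

In this appendix a filter is *short* if $|w_c|^2\le\sqrt k$, and *long* otherwise. Let $\theta_c=w_c/|w_c|$. Let $\chi(z)$ be $\phi$ evaluated at the projection of $z$ onto $[-\log S,\log S]$. For short filters, define

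$$
\Psi_{ic}(x)=\frac{|w_c|^p\big(\chi(\theta_c\cdot x_i)-\mathbb E\chi(\xi)\big)}{\sqrt{CN}},\qquad b_{ic}=\frac{|w_c|^p\,\mathbb E\chi(\xi)}{\sqrt{CN}}.
$$

Call an input *intact* if $|\theta_c\cdot x_i|\le\log S$ for all $i$ and all short $c$. On intact inputs, the features of the short filters equal $\Psi+b$. An input fails to be intact with probability at most $2CNe^{-(\log S)^2/2}=S^{-\omega(1)}$.

Let $W\in G_{An}$ for any fixed $A$. There are $O(k)$ filters with $|w_c|>3$. Their squared lengths sum to $O(k)$, and the $2p$-th powers of their lengths sum to $O(k^p)=o(C)$. Also $C^{-1}\sum_c(|w_c|-1)^2\to0$. It follows that

$$
\kappa_W=O(1),\qquad\mathbb E|\Psi|^2\to1,\qquad|b|^2\to(\mathbb E\phi(\xi))^2.
$$

Treating lengths below and above $3$ separately, the Lipschitz constant $\ell$ of $\Psi$ satisfies

$$
n\ell^2\lesssim(\log S)^{2p}\,\frac n{CN}\Big(\frac CS+k^{(p+1)/2}\Big)\lesssim(\log S)^{2p}\Big(\frac n{NS}+k^{-(p-1)/2}\Big)\to0.
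$$

Thus Lemma 7 applies uniformly on $G_{An}$.

### 2. Lower bound on the partition function

We claim that for every $\eta>0$, whp

$$
-\log Z\le\frac n2\log s+B(V+\eta).\tag{D2}
$$

Take a near-minimizer of $\mathcal F$. Deleting its terms with $|\beta_j|<\zeta$ changes $f_\nu$ by at most $\zeta^{1-q}\sum_j|\beta_j|^q$ in norm. We can therefore choose $\nu$ with $\mathcal F(\nu)\le V+\eta/2$, with a bounded number $J$ of terms, and with all $|\beta_j|$ bounded above and away from zero.

For $j\le J$, shift $w_j$ by $v_j=r_j\theta_j$, where $r_j$ attains (D1). Use the trial readouts $a_j=\sqrt{CN}\,\beta_j/r_j^p$. Then

$$
D+\tfrac12\sum_j|a_j|^2=B\,c_p\sum_j|\beta_j|^q.\tag{D3}
$$

The following statements hold with probability tending to one over the data and $W\sim P_v$. The long filters are exactly the shifted ones, all training inputs are intact, and $\|\Psi\Psi^{\mathsf T}-I\|_{\rm op}=o(1)$. Also $|\Psi b|=o(1)$, since (F1) bounds its second moment by $n\ell^2|b|^2$.

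As $|w_j/r_j-\theta_j|\to0$, the shifted channels output $f_\nu+m$ up to $o(1)$ in $L^2$. Here $m$ is a constant of size $O(\sqrt N)=o(\sqrt n)$.

Set $t_\mu=(y_\mu-f_\nu(x^\mu))/s$, and give the short filters the readout $\Psi^{\mathsf T}t+\lambda b$. Their output on the data is

$$
\Psi\Psi^{\mathsf T}t+\lambda\Psi b+(t\cdot\Psi b+\lambda|b|^2)\mathbf 1.
$$

If $\mathbb E\phi(\xi)=0$, then $\phi$ is odd, so $b=0$ and $m=0$, and we take $\lambda=0$. Otherwise take $\lambda=-(m+t\cdot\Psi b)/|b|^2=o(\sqrt n)$, which cancels $m$.

In both cases the short readout has squared norm $|t|^2+o(n)$, and the training residual is $\sigma^2t$ up to a vector of norm $o(\sqrt n)$. Since $g-f_\nu$ has bounded fourth moment, Chebyshev's inequality gives

$$
\mathcal Q\le\tfrac12\sum_j|a_j|^2+\frac n{2s}\|g-f_\nu\|^2+o(n).
$$

Finally, $\Phi$ differs from $\Psi$, padded with zero columns, by a matrix of rank at most $JN+1$. So all but $JN+1$ eigenvalues of $K$ are at most $1+o(1)$. The others are at most $\operatorname{tr}K\le n^2$. Since $N\log n=o(n)$, we get $\log\det(\sigma^2I+K)\le n\log s+o(n)$. Lemma 6 and (D3) now give (D2).

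### 3. Proof of Theorem 3

By (D2), Appendix A.3 applies. Fix $W\in G$, and form a narrow CNN $\nu$ from its long filters, with $\beta_c=|w_c|^p\bar a_c/\sqrt{CN}$. It has $O(\sqrt k)$ terms, and

$$
\sum_c|\beta_c|\lesssim\sqrt{nk^p/CN}=O(1).
$$

Let $m$ be the mean output of the long channels plus $\bar a_{\rm short}\cdot b$. Then $|m|\lesssim\sqrt n$, and on intact inputs

$$f_W=f_\nu+m+\bar a_{\rm short}\cdot\Psi.$$

By (F1), the last term has $L^2$ norm at most $|\bar a|\ell=o(1)$. The error from replacing $\phi$ by $\chi$ has norm $S^{-\omega(1)}$. Hence

$$
\|f_W-f_\nu-m\|=o(1).\tag{D4}
$$

**The determinant and the training error.** Fix a small $\delta>0$. Outside a negligible event, $\|\Psi\Psi^{\mathsf T}-I\|_{\rm op}\le\delta$ and all but $\delta n$ inputs are intact. The short feature matrix then differs from $\Psi$ by rank at most $\delta n+1$, so

$$
\tfrac12\log\det(\sigma^2I+K)\ge\frac n2\log s-A\delta n.\tag{D5}
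$$

Put $e=g-f_\nu-m$. On intact rows, $e=(y-\Phi\bar a)+\Psi\bar a_{\rm short}$. By Cauchy–Schwarz,

$$
\sum_{\mu\ \rm intact}e(x^\mu)^2\le(s+\delta)\big(2\mathcal Q-|\bar a_{\rm long}|^2\big).\tag{D6}
$$

**Passing to the test error.** Fix $T>0$. Consider all narrow CNNs with $O(\sqrt k)$ terms and $\sum_j|\beta_j|=O(1)$, together with all $|m|\le n$. This family has $O(n/\sqrt k)$ parameters.

The bounded loss $\min(e(x)^2,T^2)$ is Lipschitz in these parameters, with constant $S^{O(1)}(1+|x|)^p$. Whp all training inputs have norm at most $2\sqrt{NS}$. A net of sufficiently small inverse-polynomial mesh has log-cardinality $O(nk^{-1/2}\log S)=o(n)$. Hoeffding's inequality therefore gives, whp and uniformly over the family,

$$
\frac1n\sum_\mu\min(e(x^\mu)^2,T^2)\ge\mathbb E\min(e^2,T^2)-\delta.\tag{D7}
$$

The variable $Y=g-f_\nu$ is centered and has bounded fourth moment. Let $\Lambda=1+2s/\tau$. For any $\zeta>0$, a sufficiently large $T$ gives, for all $m$,

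$$
\mathbb E\min(e^2,T^2)\ge\min(\|Y\|^2+m^2,\Lambda)-\zeta.\tag{D8}
$$

To see this, choose $m_0$ with $\Pr(|Y|\le m_0/2)\ge1/2$ and $m_0^2\ge8\Lambda$. If $|m|>m_0$ and $T\ge m_0$, the left side is at least $\Lambda$. If $|m|\le m_0$, truncation loses at most $\mathbb Ee^4/T^2$.

**Concentration.** Since long filters have diverging length, $H(W)\ge\frac S2\sum_{\rm long}|w_c|^2-o(n)$. By (D1),

$$H+\tfrac12|\bar a_{\rm long}|^2\ge B\,c_p\sum_c|\beta_c|^q-o(n).$$

Combine this with (D5)–(D8). Restricting the sum in (D7) to intact inputs loses at most $\delta T^2$. Given $\eta>0$, choose $\zeta$, then $T$, then $\delta$. Since $\tau\Lambda/2s\ge V+1$, we obtain

$$
\mathcal E+H\ge\frac n2\log s+B\min\Big\{\mathcal F(\nu)+\frac{\tau m^2}{2s},\ V+1\Big\}-\eta B.
$$

Let $\eta<1/3$, and consider the remaining $W$ for which $\mathcal F(\nu)+\tau m^2/2s>V+3\eta$. By (D2) and Lemma 5, they have posterior mass at most

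$$e^{-\eta B}\,\mathbb E_Pe^H\le2e^{-\eta B}.$$

So, outside posterior mass $e^{-\Omega(n)}$, we have $\mathcal F(\nu)\le V+3\eta$ and $m^2\le6s\eta/\tau$. Choose $\eta$ small in terms of $\varepsilon$, and average (D4) over $\pi$, using Appendix A.3 for the discarded sets. The bound on $\langle\|f\|^2\rangle$ follows from (2), because $\|f_W\|$ and $\kappa_W$ are bounded on the retained set. ∎

### 4. Proof of Corollary 4

(i) For a narrow CNN $\nu$, let $t=(f_\nu,g)$. Then $|t|\le\|f_\nu\|\le\sum_j|\beta_j|$. Since $q<1$,

$$
\mathcal F(\nu)\ge F(t)+\frac\tau{2s}\|f_\nu-tg\|^2,\qquad F(t)=c_p|t|^q+\frac\tau{2s}(1-t)^2.
$$

The single channel $(ta^*,w^*)$ attains equality. So whenever $F$ has a unique minimizer $t_*$, the outputs of near-minimizers of $\mathcal F$ are close to $t_*g$, and Theorem 3 applies.

Minimizers of $F$ lie in $[0,1)$. For $t\in(0,1)$, we have $F(t)<F(0)$ exactly when

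$$
\frac\tau s>\frac{2c_p}{t^{1-q}(2-t)}.
$$

The right side is smallest at $t=1-1/p$, where it equals $\tau_c/s$. Thus $0$ is the unique minimizer for $\tau<\tau_c$.

For $\tau>\tau_c$, a minimizer satisfies $F'(t)=0$, which is (8) with $\alpha=1-t$. The left side of (8) increases up to $\alpha=(p+1)/2p$ and then decreases. The larger root is a local maximum of $F$, so the smaller root gives the unique minimizer. That root equals $1/p$ at $\tau_c$ and decreases with $\tau$.

(ii) Since $c_+\ne c_-$, the Hermite coefficient $b_1=\mathbb E[\xi\phi(\xi)]$ is non-zero. Take orthonormal vectors $e_1,\dots,e_J$ perpendicular to $w^*$, and for $\rho\in(0,1)$ set

$$
\theta_j=\rho w^*+\sqrt{1-\rho^2}\,e_j,\qquad\beta_j=\frac{a^*}{\rho\, b_1J}.
$$

The Hermite expansion gives $(f_\nu,g)=1$. It also bounds the covariance of two distinct activations by $b_1^2\rho^2+\rho^4$. Hence

$$
\|f_\nu-g\|^2\le\frac1{b_1^2}\Big(\rho^2+\frac1{J\rho^2}\Big).
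$$

Fix $\rho$ and $J$ so that this is below $\varepsilon^2/8$. The penalty of this $\nu$ does not depend on $\tau$. Every $\nu'$ with $\mathcal F(\nu')\le V+1$ therefore has $\|f_{\nu'}-g\|^2\le\varepsilon^2/8+O(1/\tau)$, which is below $\varepsilon^2/4$ for large $\tau$. Theorem 3 completes the proof. ∎
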